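# The Price of an Unknown Delay in ISO Learning: A Sharp Trade-Off Between Reflex Error and Motor Tremor

Claude

*Autonomous unpublished manuscript*

**Porr, von Ferber, and Wörgötter (2003) argued that ISO learning approximates the inverse controller of a reflex, using resonators matched to the delay between cue and disturbance. We ask what can be learned when the filter bank must be chosen before this delay is known. We treat the slow-learning equations for a fixed, stable rational reflex with dead time, a pulse disturbance, and a minimum-phase cue pathway without motor feedback. In this setting, one quadratic identity describes the closure of all behaviors to which learning can converge. The inverse controller violates this identity whenever the delay can range over an interval, and it can then be approached only by adding high-frequency tremor. If the root mean square (rms) slope of the learned output is limited to $\sigma$, the smallest rms reflex error is asymptotic to $p\alpha^{r+1}\sigma^{-(2r+1)}$. Here the environment's gain, assumed nowhere zero, behaves like $p|\omega|^{-r}$ at high frequencies, and $\alpha$ measures the signed areas enclosed by delayed copies of the disturbance. In the limit of a wide uniform range of delays, we also find the optimum of every positively weighted sum of squared error and squared slope. The lower bounds hold for all banks of stable causal filters. They are asymptotically attained by convergent banks whose filters are sums of resonators, designed for the given loop, pulse, and delay distribution.**

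## 1 Introduction

Isotropic sequence order (ISO) learning changes each weight in proportion to the correlation of its filtered input with the derivative of the output (Porr & Wörgötter, 2003). Porr et al. (2003) placed this rule in a reflex loop. A cue announces a disturbance that arrives after a delay $T$, and the learner should cancel the disturbance before the reflex responds. The filter that does so is the inverse controller.

Their approximation of this controller uses a resonator of frequency $1/(\pi T)$. An organism, however, has its filters before it meets its environment, and $T$ is the very thing it must learn. Can one bank serve a whole range of delays, with only the weights left to adapt? A large bank can certainly represent all the required controllers accurately. The question is whether the learning rule can come to rest at them.

Later work has concentrated on stability. Porr and Wörgötter (2006) observed that correlations among the predictive inputs can move the weights even when the reflex is silent, and their input correlation (ICO) rule removes these terms. This observation is our starting point. A third factor offers another remedy (Porr & Wörgötter, 2007), and Kolodziejski, Porr, and Wörgötter (2008) compare these rules. Williams, Roberts, and Leen (2003) obtained frequency-domain stability conditions for a related cancellation problem. To our knowledge, none of these studies determines the best performance over all filter banks. The closest analog we know concerns mechanical networks, where reciprocity gives an error floor set by an antisymmetric part of the target (Vu et al., 2026).

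In this article, we determine that best performance for the linear model of section 2, at high precision and for widely spread delays. Our constructions borrow two ideas from control theory. Small, fast oscillations can supply a prescribed signed area (Sussmann & Liu, 1991), and time-invariant quadratic forms add on signals placed far apart (Megretski & Treil, 1993).

We first fix the model and derive a condition that every equilibrium must obey. Then we construct solutions of this condition and show that learning can be made to converge near any of them. From this we obtain the price of high precision and, finally, the trade-off at arbitrary precision. Longer calculations are in the appendix.

## 2 The Closed-Loop Model: A Brief Summary

Signals and impulse responses are real unless stated otherwise. A transfer function also denotes its action on signals, and $\langle f,g\rangle=\int fg\,dt$. The disturbance $d$, with transform $D$, produces the cue $x_1=P_1d$ and enters the reflex loop as $d_T(t)=d(t-T)$. The reflex input $x_0$ and the motor output $v$ satisfy

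$$x_0=P_0(v+d_T),\qquad v=\rho_0H_0x_0+w,\qquad w=\sum_{k\ge1}\rho_ku_k,\qquad u_k=H_kx_1. \tag{2.1}$$

We assume the following throughout.

1. The pulse $d\ne0$ is continuously differentiable, with compact support in $[0,\infty)$.
2. $P_1\neq0$ is proper and rational, with poles and zeros in the open left half-plane. As in the analysis of Porr et al. (2003), the motor output does not affect the cue.
3. For some dead time $\tau>0$, the functions $H_0$ and $e^{s\tau}P_0$ are nonzero, proper, stable, and rational. $P_0$ has no zero on the imaginary axis.
4. The weight $\rho_0\neq0$ is fixed and the reflex is stable. That is, with $L=\rho_0H_0P_0$, the impulse response of $S=1/(1-L)$ is a finite measure on $[0,\infty)$.

Thus $S$ and $1/S$ are bounded on the imaginary axis, and there are $p>0$ and an integer $r\ge0$ with

$$|\omega|^r|P_0(i\omega)|\to p\qquad(|\omega|\to\infty). \tag{2.2}$$

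The unity feedback loop of Porr et al., with $H_0=1$, $P_0=e^{-s\tau}$, and $-1<\rho_0<0$, has $r=0$ and $p=1$.

A *bank* is any finite list of filters $H_k$ whose impulse responses are finite signed measures on $[0,\infty)$. A *resonator sum* is a filter whose impulse response is a fixed finite linear combination of functions $e^{-\kappa t}\sin\omega t$, $t\geq0$, with $\kappa,\omega>0$.

Put $A=sS$ and $B=s(S-1)$. Solving equation 2.1 gives

$$v=S(w+d_T)-d_T,\qquad x_0=P_0S(w+d_T),\qquad v'=Aw+Bd_T. \tag{2.3}$$

We use the slow-learning form of the rule, equation 2.5 of Porr et al. (2003), in which the weights are constant during each trial:

$$\Delta\rho_j=\mu\langle u_j,v'\rangle=\mu\,(M\rho+m(T))_j,\qquad M_{jk}=\langle u_j,Au_k\rangle,\quad m_j(T)=\langle u_j,Bd_T\rangle. \tag{2.4}$$

A bank is *convergent* if all eigenvalues of $M$ have negative real part. For small $\mu$, the weights then tend to $-M^{-1}m(T)$ from every initial value and for every $T$.

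The delay is drawn once from a probability distribution $\nu$ on $[0,\infty)$ and stays fixed during learning. The bank may depend on $\nu$ and on all the other data, but not on $T$. We write $\mathbb E$ for the average over $T$. For a family of signals $f=(f_T)$, put

$$\|f\|^2=\mathbb E\langle f_T,f_T\rangle,\qquad \|f\|_*^2=\|f\|^2+\|f'\|^2.$$

The same notation serves for single signals, and $d$ also denotes the family $(d_T)$.

Let $\mathcal X$ be the closed span of all $d_T$, $T\ge0$, in the norm $\|\cdot\|_*$. It contains every possible input $u_k$. A *behavior* is a measurable family $w_T\in\mathcal X$ with $\|w\|_*<\infty$. Its *error* and *slope* are

$$\varepsilon(w)=\|x_0\|=\|P_0S(w+d)\|,\qquad \sigma(w)=\|w'\|. \tag{2.5}$$

The inverse controller is the behavior $w=-d$. It has error zero and the finite slope $\|d'\|$.

## 3 Analytical Treatment of an Unknown Delay

**3.1 Necessary Condition.** For families $f$ and $g$, let $[f,g]$ be the integral operator on $L^2(\nu)$ with kernel $\langle f_T,g_{T'}\rangle$. The map $\phi\mapsto\mathbb E[\phi(T)f_T]$ has Hilbert–Schmidt norm $\|f\|$. Hence the trace norm, the sum of the singular values, obeys

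$$\|[f,g]\|_{\rm tr}\le\|f\|\,\|g\|. \tag{3.1}$$

Consider two learners with the same bank that have reached equilibrium at delays $T$ and $T'$. By equation 2.4, $v'_{T'}$ is orthogonal to every $u_j$. It is therefore orthogonal to the other learner's output $w_T$. Every behavior formed from equilibria of one bank, stable or not, thus satisfies

$$\Gamma(w):=[w,\,Aw+Bd]=0. \tag{3.2}$$

The bank no longer appears in this condition. By equation 3.1, $\Gamma$ is continuous from $\|\cdot\|_*$ to the trace norm.

For the inverse controller, define

$$\Omega:=\Gamma(-d)=[d,d'],\qquad \alpha:=\|\Omega\|_{\rm tr}. \tag{3.3}$$

The kernel $\Omega(T,T')$ is the signed area enclosed by the plane curve $t\mapsto(d_T(t),d_{T'}(t))$. It equals $R_d'(T-T')$, where $R_d$ is the autocorrelation of $d$. Since $R_d'(t)=-t\|d'\|^2+o(t)$, we have $\alpha>0$ whenever the support of $\nu$ has an accumulation point. For two equally likely delays, $\alpha=|R_d'(T_1-T_2)|$.

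Put $e=w+d$. Equation 2.3 and integration by parts give

$$\Gamma(w)=\Omega-[w',Se]-[e,d']. \tag{3.4}$$

For unity feedback, $\|Se\|=\varepsilon$ and $\|e\|\le(1+|\rho_0|)\varepsilon$. The equilibria of every bank then satisfy

$$\varepsilon\,\bigl(\sigma+(1+|\rho_0|)\|d'\|\bigr)\ \ge\ \alpha. \tag{3.5}$$

For example, take $d=\sin^2t$ on $[0,\pi]$ and two equally likely delays that differ by $\pi/4$. Then $\alpha=1/4+3\pi/16$, $\|d\|^2=3\pi/8$, and $\|d'\|^2=\pi/2$. If the slope does not exceed that of the inverse controller, equation 3.5 gives $\varepsilon>\|d\|/5$, however many filters are used.

**3.2 Solutions Built from Tone Bursts.** A behavior that violates equation 3.2 can be repaired by adding oscillations. For complex $\phi\in L^2(\nu)$, let $K_\phi$ be the kernel $\overline{\phi(T)}\phi(T')$. Real parts of kernels are taken pointwise.

Choose finitely many real frequencies $\lambda_l\neq0$ and complex *profiles* $\phi_l\in L^2(\nu)$. In section A.2 we construct behaviors $z^{(n)}$ made of long, late bursts at these frequencies, with amplitudes and phases $\phi_l(T)$. For every behavior $w$, as $n\to\infty$,

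$$\begin{aligned}
\Gamma(w+z^{(n)})&\to\Gamma(w)+\sum_l\operatorname{Re}\bigl(A(i\lambda_l)K_{\phi_l}\bigr),\\
\varepsilon(w+z^{(n)})^2&\to\varepsilon(w)^2+\sum_l|(P_0S)(i\lambda_l)|^2\|\phi_l\|^2,\\
\sigma(w+z^{(n)})^2&\to\sigma(w)^2+\sum_l\lambda_l^2\|\phi_l\|^2.
\end{aligned} \tag{3.6}$$

The first limit holds in trace norm. Since $|A(i\lambda)|$ grows like $|\lambda|$, a fast burst can change $\Gamma$ at a small cost in error and a large cost in slope.

**3.3 Convergence.** Dead time makes $\operatorname{Re}A(i\omega)$ take both signs, so a bank need not be convergent. Nevertheless, convergence places no further restriction on what can be approximated.

**Result 1.** *Under assumptions 1–4, there is a constant $C$, depending only on the reflex, with the following property. For every $\nu$, every behavior $w$, and every $\eta>0$, some convergent bank of resonator sums learns a behavior $\tilde w$ with*

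$$\|\tilde w-w\|_*\le C\,\|\Gamma(w)\|_{\rm tr}^{1/2}+\eta. \tag{3.7}$$

*Consequently, the $\|\cdot\|_*$-closure of the behaviors learned by convergent banks is exactly the solution set of equation 3.2.*

The proof is in section A.3. It doubles the number of filters and uses the extra ones to move the eigenvalues of $M$ while leaving the equilibrium behavior almost unchanged.

**3.4 The Price of High Precision.** Let $\varepsilon_*(\sigma)$ be the infimum of the error over all convergent banks whose learned behavior has slope at most $\sigma$.

**Result 2.** *Under assumptions 1–4, for every $\nu$,*

$$\lim_{\sigma\to\infty}\sigma^{2r+1}\varepsilon_*(\sigma)=p\,\alpha^{r+1}. \tag{3.8}$$

*The limit is unchanged if all equilibria of all banks are admitted, or if only convergent banks of resonator sums are admitted.*

The limit does not depend on the gain, the filter $H_0$, or the dead time of the reflex. For unity feedback it reads $\sigma\varepsilon_*(\sigma)\to\alpha$, so the constant $\alpha$ in equation 3.5 is optimal.

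*3.4.1 Lower Bound.* Take a sequence of solutions of equation 3.2 with slope at most $\sigma\to\infty$ and with $\sigma^{2r+1}\varepsilon\to b<\infty$. Fix $0<\delta<1$. If $r\geq1$, then $S(i\omega)\to1$ at infinity. In every case, we can therefore choose $\omega_0$ such that

$$|\omega|^r|P_0|\ge(1-\delta)p\quad\text{and}\quad|S|^r\le1+\delta\qquad\text{for }|\omega|>\omega_0.$$

Split $e=e_-+e_+$ into its spectral parts below and above $\omega_0$. As $P_0S$ has no zero on the axis, $\|e_-\|_*=O(\varepsilon)$. Hölder's inequality in the frequency domain gives

$$\|Se_+\|^{r+1}\le\bigl\||\omega|^{-r}Se_+\bigr\|\,\|Se_+'\|^r\le\frac{1+\delta}{(1-\delta)p}\,\varepsilon\,(\sigma+\|d'\|)^r. \tag{3.9}$$

In particular, $\|Se_+\|=O(1/\sigma)$, and so $\|e\|\to0$. The two spectral parts are orthogonal, so equation 3.4 becomes

$$\Omega=[e_+',Se_+]+[e_-',Se_-]-[d',Se]+[e,d'].$$

The last three terms tend to zero by equation 3.1. Thus $\alpha\le(\sigma+\|d'\|)\|Se_+\|+o(1)$, and equation 3.9 yields

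$$\alpha^{r+1}\le\frac{1+\delta}{(1-\delta)p}\,b.$$

Letting $\delta\to0$ proves the lower bound.

*3.4.2 Attaining the Bound.* If $\alpha=0$, apply result 1 to $w=-d$. Suppose that $\alpha>0$. The real antisymmetric operator $\Omega$ has the normal form

$$\Omega(T,T')=\sum_ls_l\bigl(f_l(T)g_l(T')-g_l(T)f_l(T')\bigr),\qquad s_l>0,\quad 2\sum_ls_l=\alpha,$$

where the $f_l$ and $g_l$ together are orthonormal. With $\phi_l=\sqrt{s_l}\,(f_l+ig_l)$, this says

$$\Omega+\sum_l\operatorname{Re}(iK_{\phi_l})=0,\qquad\sum_l\|\phi_l\|^2=\alpha. \tag{3.10}$$

By section A.1, there are frequencies $\lambda_k=2\pi k/\tau+O(1)$ at which $S_k=S(i\lambda_k)$ is positive. The $S_k$ tend to a positive limit, which is 1 if $r\ge1$.

Fix $k$. Add to $-d$ bursts of the common frequency $\lambda_k$, with profiles $\phi_l/\sqrt{\lambda_kS_k}$ for $l\le l_0$. Let first $n$ and then $l_0$ grow. Since $A(i\lambda_k)=i\lambda_kS_k$, equations 3.6 and 3.10 show that $\Gamma\to0$, while the squared error and slope tend to

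$$\varepsilon_k^2=|P_0(i\lambda_k)|^2\,\frac{S_k\alpha}{\lambda_k},\qquad\sigma_k^2=\|d'\|^2+\frac{\lambda_k\alpha}{S_k}. \tag{3.11}$$

By result 1, convergent banks of resonator sums come arbitrarily close to this pair. Hence $\varepsilon_*(\sigma)\le\varepsilon_k$ for $\sigma>\sigma_k$. Finally, $\sigma_k\to\infty$, $\sigma_{k+1}/\sigma_k\to1$, and $\sigma_k^{2r+1}\varepsilon_k\to p\alpha^{r+1}$. This proves result 2.

**3.5 The Trade-Off for Widely Spread Delays.** Fix $\theta>0$, and let $\nu$ be uniform on $[\ell,2\ell]$. Let $J_\theta(\ell)$ be the infimum of $\varepsilon^2+\theta^2\sigma^2$ over convergent banks. With transfer functions evaluated at $i\omega$, put

$$\beta=|P_0S|^2,\qquad c=\beta+\theta^2\omega^2.$$

By equation 3.6, the ratio $A/c$ is the effect of a burst on $\Gamma$ per unit cost. Let $\mathcal N\subset\mathbb C$ be the convex hull of the curve $\{A/c:\omega\in\mathbb R\}$. The curve passes through zero and tends to zero at both ends, so $\mathcal N$ is compact. It contains zero in its interior by section A.1. Define

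$$\gamma(\xi)=\min\{t\ge0:\xi\in t\mathcal N\},$$

$$\Psi(\omega,a)=\beta|1-a|^2+\theta^2\omega^2|a|^2+\gamma\bigl(B\bar a-A|a|^2\bigr). \tag{3.12}$$

**Result 3.** *Under assumptions 1–4, for every $\theta>0$,*

$$\lim_{\ell\to\infty}J_\theta(\ell)=\frac1{2\pi}\int_{-\infty}^\infty|D(i\omega)|^2\,\min_{a\in\mathbb C}\Psi(\omega,a)\,d\omega. \tag{3.13}$$

*The limit is again unchanged if all equilibria are admitted, or only convergent banks of resonator sums.*

The proof is in section A.4. The number $a$ is the complex fraction of the disturbance canceled at frequency $\omega$. The first two terms of equation 3.12 form the ordinary least-squares problem, whose unique solution is $a=\beta/c$. The third is the cost of using ISO learning.

For $\omega\neq0$, the third term vanishes at $a=\beta/c$ only if $L(i\omega)=\beta/c$. But $L(i\omega)$ is real only at isolated frequencies. In the limit of equation 3.13, the best ISO bank is therefore strictly worse than least squares, for every reflex in our class and every $\theta$.

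## 4 Discussion

One bank can serve a whole range of delays to any given rms precision, but at a cost. If $\alpha>0$, the slope of the learned output must diverge as the error tends to zero. In any fixed frequency band, $w$ then approaches $-d$, so the divergence is a tremor of ever higher frequency. The tremor reaches the motor output, because $\|v'\|\ge\sigma\inf_\omega|S(i\omega)|-\|Bd\|$. A bound on the motor slope therefore implies a positive error floor, whatever the number of filters.

This separates two difficulties of ISO learning. Instability can be removed by the choice of filters, as result 1 shows. The position of the equilibria is constrained by equation 3.2 for every choice. The ICO rule escapes this constraint, since its weight change vanishes whenever $x_0=0$.

Our constructions establish limits of performance and are not offered as practical designs. They use knowledge of the loop and the pulse, and we give no bound on the size of the bank, the duration of the bursts, or the learning time. Two questions remain open. For banks with exactly one resonator per weight, our lower bounds apply, but we do not know whether they can be attained. Also, we have treated only equation 2.4, and the corresponding optimum when weights change appreciably within a trial is unknown.

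## Appendix

This appendix supplies the two ingredients used in section 3 and then proves results 1 and 3.

**A.1 The Phase of a Delayed Reflex.** For large $\omega$, $L(i\omega)$ is nonzero, with continuous argument $-\omega\tau+\text{const}+o(1)$. Its modulus converges, to zero if $r\geq1$. Hence there are frequencies $\lambda_k=2\pi k/\tau+O(1)$ with $L(i\lambda_k)<0$. There $S_k=1/(1+|L(i\lambda_k)|)$, which has the properties used in section 3.4.2.

Moreover, $\operatorname{Re}A(i\omega)=-\omega|S|^2\operatorname{Im}L$ takes both signs, $A(-i\omega)=\overline{A(i\omega)}$, and $A(\pm i\lambda_k)=\pm i\lambda_kS_k$. Each of $\pm1,\pm i$ is thus a positive combination of values of $A$. It follows that, for a constant $C_0$, every $\xi\in\mathbb C$ is a finite sum

$$\xi=\sum_jt_jA(i\omega_j),\qquad t_j\ge0,\quad\omega_j\ne0,\quad\sum_jt_j(1+\omega_j^2)\le C_0|\xi|. \tag{A.1}$$

Now let $K$ be a real square matrix, viewed as a kernel on a finite set with counting measure. Write $K=K'+iK''$ with $K'$ and $K''$ Hermitian, and diagonalize both. This gives $K=\sum_j\xi_jK_{\psi_j}$ with unit vectors $\psi_j$ and $\sum_j|\xi_j|\le2\|K\|_{\rm tr}$. Inserting equation A.1 and taking real parts, we obtain

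$$K=\sum_l\operatorname{Re}\bigl(A(i\lambda_l)K_{\phi_l}\bigr),\qquad\sum_l(1+\lambda_l^2)\|\phi_l\|^2\le C^2\|K\|_{\rm tr}, \tag{A.2}$$

for finitely many nonzero frequencies $\lambda_l$ and profiles $\phi_l$, where $C^2=2C_0$.

**A.2 Construction of the Bursts.** Fix $\lambda\ne0$ and a nonzero smooth function $\chi$ with compact support in $(0,1)$. The signal $d*(\chi(t/n)e^{i\lambda t})$ has real and imaginary parts in $\mathcal X$, and its spectrum is

$$D(i\omega)\,n\,\hat\chi(n(\omega-\lambda)).$$

Since $D$ is entire, it vanishes to at most finite order at $i\lambda$. The energy of the signal is therefore bounded below by a constant times a power of $n$. Its energy outside any fixed neighborhood of $\lambda$, even when weighted by $1+\omega^2$, decays faster than every power.

Normalize the signal to energy 2 and call it $\zeta^{(n)}$. For every transfer function $G$ that is continuous on the axis and $O(1+|\omega|)$, it follows that

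$$\|G\zeta^{(n)}-G(i\lambda)\zeta^{(n)}\|\to0. \tag{A.3}$$

Also $0=\int\zeta\zeta'\,dt=i\lambda\int\zeta^2dt+o(1)$, so $\int\zeta^2dt\to0$. For complex numbers $a$ and $b$,

$$\langle\operatorname{Re}(a\zeta),\operatorname{Re}(b\zeta)\rangle=\operatorname{Re}(\bar ab)+\tfrac12\operatorname{Re}\Bigl(ab\int\zeta^2dt\Bigr). \tag{A.4}$$

Build such a sequence for each $\lambda_l$. Delay the signals so that their compact supports are disjoint and move to infinity with $n$. Set

$$z_T^{(n)}=\sum_l\operatorname{Re}\bigl(\phi_l(T)\zeta_l^{(n)}\bigr).$$

For real filters $G_1,G_2$ as above, equations 3.1, A.3, and A.4 give

$$[G_1z^{(n)},G_2z^{(n)}]\to\sum_l\operatorname{Re}\bigl(\overline{G_1(i\lambda_l)}\,G_2(i\lambda_l)K_{\phi_l}\bigr) \tag{A.5}$$

in trace norm.

Each $G\zeta_l^{(n)}$ is bounded and tends weakly to zero in $L^2$. By dominated convergence, every family $f$ with $\|f\|<\infty$ satisfies

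$$\mathbb E\,|\langle G\zeta_l^{(n)},f_T\rangle|^2\to0,\qquad\text{and hence}\qquad\|[Gz^{(n)},f]\|_{\rm tr}\to0. \tag{A.6}$$

Equations A.5 and A.6, together with their traces, prove equation 3.6. The construction applies without change when the index $T$ ranges over a finite set with counting measure.

**A.3 Proof of Result 1.** By the continuity of $\Gamma$, it suffices to prove equation 3.7 for a dense set of behaviors.

*A.3.1 Reduction to Finitely Many Signals.* Define $F:\mathcal X\to L^2(\nu)$ by $(Fu)(T)=\langle u,Bd_T\rangle$. We claim that its range is dense.

If $\phi$ is orthogonal to the range, then $g=\mathbb E[\phi(T)Bd_T]$ is $L^2$-orthogonal to $\mathcal X$. But $g$ is a superposition of delayed copies of $d'$, each of which is an $L^2$ limit of difference quotients in $\mathcal X$. Hence $g=0$, and

$$s\,(S(s)-1)\,D(s)\;\mathbb E[\phi(T)e^{-sT}]=0\qquad(\operatorname{Re}s>0).$$

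The first three factors are analytic and not identically zero. Uniqueness of the Laplace transform gives $\phi=0$, proving the claim.

We may therefore take $w_T=\sum_k f_k(T)g_k$, a nonzero finite sum with $f_k\in F\mathcal X$ and $g_k\in\mathcal X$. Let $\psi_1,\dots,\psi_N$ be an orthonormal basis of the span of all the $f_k$ and $Fg_k$. Then

$$w_T=\sum_j\psi_j(T)q_j,\qquad Fq_j=\sum_kR_{jk}\psi_k, \tag{A.7}$$

where each $q_j$ is a combination of the $g_k$.

Choose $p_j\in\mathcal X$ with $Fp_j=\psi_j$. Replacing $q_j$ by $q_j+tp_j$ replaces $R$ by $R+tI$. Taking $t$ small, we may thus assume that $R$ is invertible.

Put $Q_{jk}=\langle q_j,Aq_k\rangle$. The kernel of $\Gamma(w)$ is $\sum_{j,k}\psi_j(T)(Q+R)_{jk}\psi_k(T')$, so

$$\|Q+R\|_{\rm tr}=\|\Gamma(w)\|_{\rm tr}.$$

*A.3.2 Placing the Equilibrium.* On the index set $\{1,\dots,2N\}$, use equation A.2 to represent each of the matrices

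$$\begin{pmatrix}-Q-R&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&-R^\top\end{pmatrix},\qquad\begin{pmatrix}0&R+R^\top-I\\0&0\end{pmatrix}.$$

For the first, take profiles supported on the first $N$ indices. For the second, take profiles supported on the last $N$. In the profiles of the third, multiply the first $N$ entries by a small $\delta>0$ and the last $N$ by $1/\delta$. This does not change the matrix they represent.

Apply section A.2 to all these frequencies and profiles together. We obtain signals $z_1^{(n)},\dots,z_{2N}^{(n)}$ whose norms $\|\cdot\|_*$ are bounded in $n$, with

$$\lim_{n\to\infty}\sum_{j\le N}\|z_j^{(n)}\|_*^2\le C^2\|\Gamma(w)\|_{\rm tr}+O(\delta^2). \tag{A.8}$$

Use the inputs $u_j=q_j+z_j^{(n)}$, where $q_j=0$ for $j>N$. By equations A.5 to A.7, the coefficients of equation 2.4 satisfy

$$M\to M_0=\begin{pmatrix}-R&R+R^\top-I\\0&-R^\top\end{pmatrix},\qquad m\to\begin{pmatrix}R\psi\\0\end{pmatrix}\ \text{ in }L^2(\nu). \tag{A.9}$$

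Since $M_0$ is invertible, the equilibrium weights $-M^{-1}m$ tend to $(\psi,0)$ in $L^2(\nu)$. The equilibrium behavior is therefore

$$w+\sum_{j\le N}\psi_jz_j^{(n)}+o(1)$$

in the norm $\|\cdot\|_*$. The $\psi_j$ are orthonormal, so equation A.8 gives equation 3.7, with $\eta/2$ in place of $\eta$, when $\delta$ is small and then $n$ is large.

*A.3.3 Making the Equilibrium Attractive.* Replace the inputs by the combinations $\sum_jX_{jk}u_j$, where

$$X=\begin{pmatrix}I&I\\I&I-R^{-1}\end{pmatrix}.$$

This matrix is invertible. The change replaces $M$ by $X^\top MX$ and $m$ by $X^\top m$, so it leaves the equilibrium behavior unchanged. Direct multiplication gives

$$X^\top M_0X=\begin{pmatrix}-I&R^{-1}-2I\\0&-I\end{pmatrix}. \tag{A.10}$$

Every eigenvalue of this matrix is $-1$. For large $n$, all eigenvalues of $X^\top MX$ thus have negative real part.

*A.3.4 Realizing the Inputs.* The functions $e^{-\kappa t}\sin\omega t$ span a dense subspace of $L^1(0,\infty)$, because a bounded function orthogonal to all of them vanishes by uniqueness of the sine transform. Also, $\|h*x_1\|_*\le\|h\|_{L^1}\|x_1\|_*$.

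For smooth $\chi$ with compact support in $(0,\infty)$, assumption 2 gives $P_1^{-1}\chi\in L^1(0,\infty)$, and $d*\chi=(P_1^{-1}\chi)*x_1$. These signals are dense in $\mathcal X$. Hence so are the responses of resonator sums to $x_1$.

Replace each of the $2N$ inputs by a sufficiently close response of this kind. The eigenvalues stay in the left half-plane, and the equilibrium behavior moves by less than $\eta/2$. This proves equation 3.7. The statement about the closure follows from equation 3.2 and the continuity of $\Gamma$.

**A.4 Proof of Result 3.**

*A.4.1 Upper Bound.* We have $\Psi(\omega,0)=\beta$, so every minimizer satisfies $|1-a|\le1$. Also, $\Psi$ is continuous and $\Psi(-\omega,\bar a)=\Psi(\omega,a)$. Hence bounded step functions with $a(-\omega)=\overline{a(\omega)}$ bring

$$\frac1{2\pi}\int|D|^2\,\Psi(\omega,a(\omega))\,d\omega \tag{A.11}$$

arbitrarily close to the right-hand side of equation 3.13.

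Since $\gamma$ is Lipschitz, this integral depends continuously on $a$ in $L^2((1+\omega^2)|D|^2d\omega)$. Fourier transforms of smooth, compactly supported functions are dense in that space. We may therefore take $a=\hat\chi$ for such a function $\chi$, which can be chosen real.

For large $\ell$, the family $w_T=-\chi*d_T$ is a behavior. Its cost is the contribution of the first two terms of $\Psi$ to expression A.11. With $\psi_\omega(T)=e^{-i\omega T}$ and $\xi=B\bar a-A|a|^2$, Plancherel's theorem gives

$$\Gamma(w)=-\frac1{2\pi}\int|D|^2\operatorname{Re}\bigl(\xi(\omega)K_{\psi_\omega}\bigr)\,d\omega.$$

The integrand is continuous and integrable in trace norm. We can thus approximate the integral by a finite Riemann sum $-\sum_jb_j\operatorname{Re}(\xi(\omega_j)K_{\psi_{\omega_j}})$, with $b_j\geq0$. By the definition of $\gamma$, there are finite sums

$$\xi(\omega_j)=\sum_kt_{jk}\frac{A(i\lambda_{jk})}{c(\lambda_{jk})},\qquad t_{jk}\ge0,\quad\lambda_{jk}\neq0,\quad\sum_kt_{jk}\le\gamma(\xi(\omega_j)).$$

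Add bursts with frequencies $\lambda_{jk}$ and profiles $\sqrt{b_jt_{jk}/c(\lambda_{jk})}\,\psi_{\omega_j}$. In the limit of equation 3.6, they cancel the Riemann sum at a cost of at most $\sum_jb_j\gamma(\xi(\omega_j))$. This is a Riemann sum for the remaining term of expression A.11. Refining the sums and applying result 1 proves the upper bound.

*A.4.2 Lower Bound.* Let

$$\mathcal K=\{y\in\mathbb C:\ c+\operatorname{Re}(yA)\ge0\text{ at every frequency}\}.$$

Up to reflection, this is the polar set of $\mathcal N$. It is compact and convex, contains zero, and satisfies $\gamma(\xi)=\max_{y\in\mathcal K}\operatorname{Re}(-y\xi)$. Thus

$$\Psi(\omega,a)=\max_{y\in\mathcal K}\Bigl\{\beta+\bigl(c+\operatorname{Re}(yA)\bigr)|a|^2-2\operatorname{Re}\bigl((\beta+yB/2)\bar a\bigr)\Bigr\}. \tag{A.12}$$

For $y\in t\mathcal K$ with $0<t<1$, the coefficient of $|a|^2$ is at least $(1-t)c$. The minimum over $a$ of the expression in braces is then

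$$g(\omega,y)=\beta-\frac{|\beta+yB/2|^2}{c+\operatorname{Re}(yA)},$$

which is bounded and continuous on $\mathbb R\times t\mathcal K$.

For a continuous convex-concave function on a product of convex sets, one of them compact, infimum and supremum may be exchanged (Sion, 1958). This applies to equation A.12. The infimum over $a$ is concave in $y$ and finite at zero, so its supremum over $\mathcal K$ is approached within the sets $t\mathcal K$. Consequently,

$$\min_a\Psi(\omega,a)=\sup_{t<1}\ \max_{y\in t\mathcal K}g(\omega,y). \tag{A.13}$$

Now let $w$ be any solution of equation 3.2. With $\omega_n=2\pi n/\ell$, $n\in\mathbb Z$, the functions $e^{i\omega_nT}$ form an orthonormal basis of complex $L^2(\nu)$. Let $W_n$ and $D_n$ be the spectra of $\mathbb E[e^{i\omega_nT}w_T]$ and $\mathbb E[e^{i\omega_nT}d_T]$. Parseval's identity and equation 3.2 give

$$\varepsilon^2+\theta^2\sigma^2=\frac1{2\pi}\sum_n\int\bigl(\beta|W_n+D_n|^2+\theta^2\omega^2|W_n|^2\bigr)\,d\omega,$$

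$$\int\overline{W_n}\,(AW_n+BD_n)\,d\omega=0\qquad\text{for every }n.$$

Fix a step function $y(\omega)$ with values in $t\mathcal K$. To the $n$th integral in the first line, add the real part of $y(\omega_n)$ times the vanishing integral in the second. Completing the square in $W_n$ yields

$$\varepsilon^2+\theta^2\sigma^2\ge\frac1{2\pi}\int|D|^2\sum_n\bigl|\mathbb Ee^{i(\omega_n-\omega)T}\bigr|^2\,g(\omega,y(\omega_n))\,d\omega. \tag{A.14}$$

The right-hand side does not depend on $w$. The weights in the sum add up to one and are at most $4/(\ell(\omega_n-\omega))^2$. They therefore concentrate near $\omega_n=\omega$ as $\ell\to\infty$. By dominated convergence, the right-hand side tends to

$$\frac1{2\pi}\int|D|^2g(\omega,y(\omega))\,d\omega.$$

By uniform continuity on compact sets, suitable step functions bring this arbitrarily close to $\frac1{2\pi}\int|D|^2\max_{y\in t\mathcal K}g\,d\omega$. These maxima are nonnegative and increase with $t$. Letting $t\uparrow1$ and using equation A.13 proves the lower bound in equation 3.13.
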